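# Markov chains that remain Markov under Gaussian noise, and identifiability of translation hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add independent Gaussian noise of variance $t$ to a stationary real Markov chain that is not i.i.d. For which $t$ is the result still a Markov chain? We show that these levels satisfy $\sum t/(1+t^2)<\infty$. There is at most one positive level if the chain is bounded on one side, and none if it is reversible. Conversely, every finite set of positive rationals is exactly the set of positive levels of a sub-Gaussian chain with analytic transition density, and some sub-Gaussian chains have infinitely many levels. As a consequence, a translation hidden Markov model with Gaussian tails has at most countably many observationally equivalent parameters, and every nonzero finite or countable number of them occurs. This disproves, and replaces, a published identifiability theorem.

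## 1 Introduction

Let $X=(X_i)_{i\in\mathbb Z}$ be a stationary real process observed through
$$Y_i=X_i+\varepsilon_i,\tag{1}$$
where the errors are i.i.d. and independent of $X$. When $X$ is a Markov chain and both laws are unknown, (1) is the nonparametric translation hidden Markov model. When the errors are $\mathcal N(0,t)$, write $X^t$ for the observed process, and define the set of *Markov levels*
$$\mathcal T(X)=\{t\ge0:\ X^t\text{ is a Markov chain}\}.$$
If $X$ is i.i.d., every $t$ is a level. Otherwise one expects noise to destroy the Markov property, because earlier observations help to denoise the current one. This paper asks what $\mathcal T(X)$ can actually be.

The question decides whether (1) is identifiable at Gaussian tails. Gassiat and Rousseau (2016) proved identifiability for finite state spaces. Gassiat, Le Corff and Lehéricy (2020, 2022) extended it to dependent signals whose Laplace transform has order less than 2. At order 2, Gaussian noise can be moved from the error to the signal, and some further structure is needed to prevent this. Repeated measurements provide such a structure (Capitao-Miniconi, Gassiat and Lehéricy, 2024), and so do the injectivity conditions of Hu and Shum (2012).

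Gassiat, Le Corff and Lehéricy (2020), cited below as [GLL], proposed to use the Markov property itself. Their Lemma 1 asserts that $\mathcal T(X)=\{0\}$ for every non-i.i.d. chain with a transition density. Their Theorem 2 deduces identifiability for all orders less than 3. Criteria for a function of a Markov process to be Markov are given by Burke and Rosenblatt (1958), Rogers and Pitman (1981) and, for finite hidden chains, Spreij (2001). They concern a fixed observation mechanism, and we know of no study of the set $\mathcal T(X)$.

We show that Lemma 1 and Theorem 2 of [GLL] are false. The set $\mathcal T(X)$ is always sparse, but it can follow any finite rational pattern and it can be infinite. For instance, a chain can remain Markov under noise of variance $1$, $2$ or $7$ and under no other positive variance. We then determine the possible sizes of the identified set in (1).

Section 2 states the results on Markov levels and Section 3 applies them to identifiability. Section 4 lists what remains open. The proofs are in the appendices.

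## 2 Theorems on Markov Levels

Call $X$ *sub-Gaussian* if $\mathbb E e^{cX_1^2}<\infty$ for some $c>0$, and *reversible* if $(X_{-i})_i$ has the same law as $X$. The first two theorems do not require $X$ to be Markov.

**Theorem 1.** *If $X$ is stationary and not i.i.d., then*
$$\sum_{t\in\mathcal T(X)}\frac{t}{1+t^2}<\infty .$$
*In particular, $\mathcal T(X)$ is at most countable. If $X$ is also sub-Gaussian, then $\mathcal T(X)$ is bounded.*

**Theorem 2.** *Let $X$ be stationary and not i.i.d.*

*(i) If $X$ is reversible, then $\mathcal T(X)$ has at most one element.*

*(ii) If $X_1$ is bounded above or bounded below, then $\mathcal T(X)$ has at most one positive element.*

The cross-ratio of four distinct numbers is $\frac{(t_1-t_3)(t_2-t_4)}{(t_2-t_3)(t_1-t_4)}$.

**Theorem 3.** *(i) Let $T\subset[0,\infty)$ be a finite set containing $0$, all of whose cross-ratios are rational. There is a stationary sub-Gaussian Markov chain, with a positive real-analytic transition density, such that $\mathcal T(X)=T$.*

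*(ii) There is a stationary sub-Gaussian Markov chain, not i.i.d., for which $\mathcal T(X)$ is infinite.*

The cross-ratio condition holds for every set of rationals and for every set with at most three elements. Two families of examples are fully explicit.

**Proposition 1.** *(a) Let $(I_i)$ be a stationary chain on $\{0,1\}$ with positive transition matrix $Q$ and odds ratio $\varrho=Q_{00}Q_{11}/(Q_{01}Q_{10})>1$. Then $X_i=I_{i-1}+2I_i$ satisfies $\mathcal T(X)=\{0,\,2/\log\varrho\}$.*

*(b) Let $N\ge1$ be an integer. Let $p:\mathbb R\to[1/4,3/4]$ be continuous and $1$-periodic, with nonzero first Fourier coefficient. The stationary chain with kernel*
$$K(x,\cdot)=(1-p(x))\,\mathcal N(0,1)+p(x)\,\mathcal N(N,1)$$
*satisfies $\mathcal T(X)=\{j/(N-j):\ j=0,\dots,N-1\}$.*

*Comments on the examples.*

i) Example (a) shows that Theorem 2(ii) is sharp. It is a form of the Hubbard–Stratonovich transformation (Hubbard, 1959): at one variance, the Gaussian likelihood cancels the interaction between $I_{i-1}$ and $I_i$.

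ii) Example (b) with $N=2$ and $t=1$ can be checked directly. Let $S\in\{0,2\}$ be the mean of the component that produced $X_i$. Given $S$ and the observations up to time $i$, the law of $X_i$ is $\mathcal N((Y_i+S)/2,\,1/2)$. The two possible means differ by a period of $p$. So the conditional expectation of $p(X_i)$ depends on $Y_i$ alone, and $Y$ is Markov.

iii) This contradicts Lemma 1 of [GLL]. In the proof of that lemma, an identity already integrated over a variable $v$ is multiplied by a test function that depends on $v$.

*Outline of the proofs.* At a Markov level, a $2\times2$ matrix of solutions of the heat equation has rank one everywhere. Theorem 1 follows by viewing its determinant as a holomorphic function of $1/t$. For Theorem 2(ii), we show that far in the tail the predictions of the past and of the future are both monotone on long intervals, which forces them to be conditionally correlated.

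For Theorem 3, the mechanism of comment ii) shows that, at certain times, the heat flow of a product is a product of heat flows. This applies when one factor is a Gaussian mixture on a lattice and the other is periodic. Theta functions are of both kinds, so the construction can be iterated, with one factor for each level.

## 3 Identifiability Theorem

For a stationary chain with kernel $K$, let $\Phi_n(z)=\mathbb E\exp(\sum_{i=1}^nz_iX_i)$. Let $\mathcal C$ be the class of pairs $(K,P)$ in which $P$ is an arbitrary noise law, $K$ has a unique stationary law, the stationary chain is not i.i.d., and the following two assumptions of [GLL] hold.

**H1** For every $z_0\in\mathbb C$, at least one of $\Phi_2(z_0,\cdot)$ and $\Phi_2(\cdot,z_0)$ is not identically zero.

**H2** There are $\rho<3$ and $A,B>0$ such that $\Phi_1(u)\le A\exp(B|u|^\rho)$ for all real $u$.

We identify $K$ with the law of its stationary chain, and remove the translation ambiguity by centring the chain. The *identified set* $\mathcal I(K,P)$ consists of the pairs in $\mathcal C$ that give the same law to $(Y_i)$ as $(K,P)$.

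**Theorem 4.** *Let $(K,P)\in\mathcal C$.*

*(i) The set $\mathcal I(K,P)$ is a finite or infinite sequence $(K_j,P_j)$, whose stationary variances satisfy*
$$\sigma_1^2>\sigma_2^2>\cdots,\qquad \sum_j\big(\sigma_j^2-\inf_l\sigma_l^2\big)<\infty .$$
*For $j<l$, the chain $K_j$ is the chain $K_l$ plus Gaussian noise of variance $\sigma_j^2-\sigma_l^2$, and $P_l=P_j*\mathcal N(0,\sigma_j^2-\sigma_l^2)$.*

*(ii) If the chain $K$ is reversible, then $\mathcal I(K,P)$ is a single point. If it is bounded on one side, then $\mathcal I(K,P)$ has at most two points.*

*(iii) Each of the cardinalities $1,2,\dots,\aleph_0$ occurs for some Gaussian $P$ and some sub-Gaussian chain with a positive smooth transition density. This remains true if only pairs of that kind are counted.*

*Comments on Theorem 4.*

i) The pairs in (iii) satisfy all the hypotheses of Theorem 2 of [GLL], with $\rho=2$. That theorem therefore fails, and no estimator is consistent over its class.

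ii) Theorem 1 of [GLL], for $\rho<2$, and the consistency results based on it are unaffected. Part (iii) shows that its threshold is sharp even for smooth Markov chains.

iii) Part (ii) recovers the conclusion of their Theorem 2 for reversible chains, including Gaussian ones. No density is needed, and only the true chain has to be reversible.

## 4 Discussion

We have determined how many Markov levels a real chain can have, in general and in the reversible and one-sidedly bounded cases. We have not described all possible sets $\mathcal T(X)$. We do not know whether four positive levels can have an irrational cross-ratio, or whether levels can accumulate at infinity for heavy-tailed chains. Our infinite example is very sparse, and we do not claim that the summability condition of Theorem 1 is sufficient.

Countability is specific to dimension one. If $(\xi_i)$ is i.i.d., the planar chain $(\xi_i,\xi_{i+1})$ remains Markov under isotropic Gaussian noise of every variance. It would be interesting to know whether every such chain splits into two orthogonal independent components, one linked to the past and the other to the future.

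## A Proof of Theorem 1 and Theorem 2

Let $\gamma_t$ be the $\mathcal N(0,t)$ density, with $\gamma_0=\delta_0$. We repeatedly use the injectivity of convolution by $\gamma_t$ and the identity
$$\gamma_a(y-x)\,\gamma_b(y-x')=\gamma_{a+b}(x-x')\;\gamma_{\frac{ab}{a+b}}\Big(y-\frac{bx+ax'}{a+b}\Big).\tag{2}$$

Assume that $X$ is not i.i.d. and has a level $t_0$. If $X_0$ and $X_1$ were independent, the chain $X^{t_0}$ would be i.i.d., and so would $X$. Hence there are functions $u$ and $v$, each of the form $\cos(\xi\,\cdot)$ or $\sin(\xi\,\cdot)$, such that $\mathbb E[u(X_0)|X_1]$ and $\mathbb E[v(X_2)|X_1]$ are not constant. Define a matrix of signed measures and its heat flow by
$$m_{jk}(dx)=\mathbb E\big[u(X_0)^jv(X_2)^k;\ X_1\in dx\big]\quad(j,k\in\{0,1\}),\qquad f(t,\cdot)=m*\gamma_t .$$
Averaging over the noise at times $0$ and $2$ multiplies $u$ and $v$ by positive constants. So at any level $t_0$, the Markov property gives
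$$m_{jk}*\gamma_{t_0}=g^jh^k\,\nu,\tag{3}$$
where $\nu$ is the law of $X_1^{t_0}$ and
$$g(y)=\mathbb E[u(X_0)\,|\,X_1^{t_0}=y],\qquad h(y)=\mathbb E[v(X_2)\,|\,X_1^{t_0}=y].$$
The functions $g$ and $h$ are bounded by 1, and by injectivity they are not constant. If $t_0>0$, they are real-analytic and $\det f(t_0,\cdot)\equiv0$.

### A.1 Proof of Theorem 1

We may assume that there is a level $t_0>0$. Let $M=m_{00}\otimes m_{11}-m_{01}\otimes m_{10}$. By (2), the Fourier transform of $\det f(t,\cdot)$ at $\xi$ is $(4\pi t)^{-1/2}e^{-t\xi^2/4}D_\xi(1/t)$, where
$$D_\xi(s)=\iint\exp\Big(\frac{\mathrm i\xi(x+x')}2-\frac{s(x-x')^2}4\Big)M(dx,dx').$$
Each $D_\xi$ is bounded and holomorphic on $\{\operatorname{Re}s>0\}$, and vanishes at $1/t$ for every positive level $t$.

The heat equation gives $\partial_t\det f=\frac12\partial_y^2\det f-\det(\partial_yf)$. At $t_0$ we have $f=\alpha\beta^\top$, with $\alpha=f_{00}(1,g)^\top$ and $\beta=(1,h)^\top$. Since
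$$\det(\alpha\beta^\top+\tilde\alpha\tilde\beta^\top)=\det(\alpha,\tilde\alpha)\det(\beta,\tilde\beta)\tag{4}$$
for all vectors of $\mathbb R^2$, we obtain
$$\partial_t\det f(t_0,\cdot)=f_{00}^2\,g'h'\not\equiv0 .$$
So some $D_\xi$ is not identically zero. Its positive zeros satisfy the Blaschke condition $\sum s/(1+s^2)<\infty$, which is the first claim.

If $\mathbb Ee^{cX_1^2}<\infty$, then $D_\xi$ is holomorphic on $\{\operatorname{Re}s>-2c\}$. Its zeros cannot accumulate at $0$, so the levels are bounded. ∎

### A.2 A lemma on bounded holomorphic functions

We use two classical facts.

- If $W\not\equiv0$ is bounded and holomorphic on the right half-plane, then for some $l\ge0$, $R^{-1}\log|W(Rz)|\to-l\operatorname{Re}z$ in $L^1_{\rm loc}$ as $R\to\infty$ (Hörmander, 1983, Section 16.1).
- For a finite positive measure $\mu$ on $\mathbb R$, the set where $|\mathrm{p.v.}\int\mu(dx)/(y-x)|>\epsilon$ has length at most $C\mu(\mathbb R)/\epsilon$ (Loomis, 1946).

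**Lemma 1.** *Let $W$ be as above, and real on the positive axis. There are sets $E_R\subset[0.9R,1.1R]$, whose complements in this interval have length $o(R)$, such that uniformly in $y\in E_R$, as $R\to\infty$:*

*(a) $W(y+w)/W(y)\to e^{-lw}$, locally uniformly in $w\in\mathbb R$;*

*(b) $|W(y+w)/W(y)|\le\exp\big((l+1)|w|+o(1)w^2\big)$ for real $|w|\le R/4$;*

*(c) $|W(y)|\ge e^{-o(R^2)}$.*

*Proof.* Taking Laplacians in the first fact shows that $W$ has $n=o(R)$ zeros $z_1,\dots,z_n$ in the disc $|z-R|<0.9R$. On this disc, write
$$W(z)=e^{H(z)}\prod_k\frac{z-z_k}R .$$
The functions $R^{-1}\sum_k\log|z-z_k/R|$ tend to $0$ in $L^1_{\rm loc}$. So the harmonic functions $R^{-1}\operatorname{Re}H(Rz)$ tend to $-l\operatorname{Re}z$ locally uniformly. Hence $\operatorname{Re}H=O(R)$ and $H'\to-l$, uniformly on $|z-R|\le R/2$.

The zeros are symmetric under conjugation, so $\sum_k(y-z_k)^{-1}$ is real for real $y$. It equals $\mathrm{p.v.}\int\mu(dx)/(y-x)$, where $\mu$ is a sum of $n$ Cauchy laws or point masses. Also, after removing the intervals $|y-\operatorname{Re}z_k|<1$, the integral of $\sum_k|y-z_k|^{-2}$ is at most $2n$. Put $\epsilon=\sqrt{(n+1)/R}$. Then, outside a set of length $O(n/\epsilon)=o(R)$,
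$$\Big|\sum_k(y-z_k)^{-1}\Big|\le\epsilon,\qquad\sum_k|y-z_k|^{-2}\le\epsilon .$$
These two inequalities define $E_R$. Now
$$\frac{W(y+w)}{W(y)}=e^{H(y+w)-H(y)}\prod_k\Big(1+\frac w{y-z_k}\Big).$$
Claim (a) follows from $\log(1+\zeta)=\zeta+O(|\zeta|^2)$ for small $\zeta$. Claim (b) follows from $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Finally, $|y-z_k|\ge1$ on $E_R$, so $\log|W(y)|\ge-O(R)-n\log R$, which gives (c). ∎

### A.3 Proof of Theorem 2

Suppose that $t_0<t_0+\delta$ are two levels. By (3), for all $y$,
$$\iint[g(z)-g(z')]\,[h(z)-h(z')]\,\gamma_\delta(y-z)\gamma_\delta(y-z')\,\nu(dz)\nu(dz')=2\det f(t_0+\delta,y)=0.\tag{5}$$

(i) If $X$ is reversible, we can take $v=u$, and then $h=g$. Equation (5) forces $g$ to be constant, a contradiction.

(ii) Let $t_0>0$. After an affine change of variable, $t_0=1$ and $\operatorname{ess\,sup}X_1=0$. Put
$$L_{jk}(z)=\int e^{xz-x^2/2}\,m_{jk}(dx),\qquad L=L_{00}.$$
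Then $\nu$ has density $\gamma_1L$, and $g=L_{10}/L$, $h=L_{01}/L$. Apply (2) in (5), and remove the resulting Gaussian convolution in the variable $(z+z')/2$. This gives, for every real $y$,
$$\int[g(y+r)-g(y-r)]\,[h(y+r)-h(y-r)]\,L(y+r)L(y-r)\,e^{-(1+1/\delta)r^2}\,dr=0.\tag{6}$$

Since $X_1\le0$, the functions $L_{jk}$ and their derivatives are bounded on the right half-plane. So Lemma 1 applies to
$$W_g=L^2g'=L_{10}'L-L_{10}L'\qquad\text{and}\qquad W_h=L^2h',$$
with exponents $l_g$ and $l_h$. For large $R$, choose $y$ in both sets $E_R$, and divide (6) by $g'(y)h'(y)L(y)^2$.

*The range $|r|\le R/4$.* The ratio $L'/L$ tends to $\operatorname{ess\,sup}X_1=0$ at $+\infty$, so $L(y+w)/L(y)=e^{o(1)|w|}$ for $|w|\le R/4$. By Lemma 1(b), the normalized integrand is bounded by $4r^2e^{C|r|-r^2/2}$. By Lemma 1(a) and dominated convergence, its integral tends to
$$\int\Big(\int_{-r}^re^{-l_gw}dw\Big)\Big(\int_{-r}^re^{-l_hw}dw\Big)e^{-(1+1/\delta)r^2}\,dr>0 .$$

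*The range $|r|>R/4$.* The function $L$ is nonincreasing, with $L(0)\le1$ and $L(-|r|)\le e^{r^2/2}$. So this range contributes $O(e^{-R^2/32})$ to (6). By Lemma 1(c), the divisor has modulus at least $|W_g(y)W_h(y)|\ge e^{-o(R^2)}$. The normalized contribution therefore tends to $0$.

Thus (6) fails for large $R$, a contradiction. ∎

## B Proof of Proposition 1 and Theorem 3

### B.1 Processes defined by a matrix of measures

Let $m=(m_{jk})_{j,k\in\{0,1\}}$ now be a matrix of nonzero finite positive measures. Let $\lambda$ and $r$ be the Perron eigenvalue and right eigenvector of $m(\mathbb R)$. Consider the stationary process $(I_i,X_i)$ such that, given the past and $I_{i-1}=j$, the event $\{I_i=k,\ X_i\in dx\}$ has probability
$$\frac{r_k}{\lambda r_j}\,m_{jk}(dx).$$
Passing from $X$ to $X^t$ replaces $m$ by $m*\gamma_t$.

Call $m$ *nondegenerate* if, for some $t_0\ge0$, the matrix $m*\gamma_{t_0}$ has a density $\alpha\beta^\top$, where $\alpha,\beta:\mathbb R\to(0,\infty)^2$ are continuous and neither $\alpha_1/\alpha_0$ nor $\beta_1/\beta_0$ is constant.

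**Lemma 2.** *Let $m$ be nondegenerate. Then $X$ is not i.i.d., and $t\in\mathcal T(X)$ if and only if $I_0$ and $I_1$ are independent given $X_1^t$. When $m*\gamma_t$ has a continuous density, this means that $\det(m*\gamma_t)\equiv0$.*

*Proof.* Let $U$ and $V$ be bounded functions of $(X_i^t)_{i\le0}$ and $(X_i^t)_{i\ge2}$ respectively. Given $(I_0,X_1^t,I_1)$, they are independent, with means of the form $c+c_UI_0$ and $c'+c_VI_1$. Hence
$$\operatorname{Cov}(U,V\,|\,X_1^t)=c_Uc_V\operatorname{Cov}(I_0,I_1\,|\,X_1^t).$$
Nondegeneracy says that $X_1^{t_0}$ is independent of neither $I_0$ nor $I_1$. By injectivity of Gaussian convolution, the same holds for every $X_1^t$. So we can choose $U=u(X_0^t)$ and $V=v(X_2^t)$ with $c_Uc_V\ne0$, which proves the equivalence. With this choice,
$$\operatorname{Cov}(u(X_0^t),v(X_1^t))=c_Uc_V\operatorname{Var}(I_0)\neq0,$$
so $X$ is not i.i.d. Finally, the law of $(I_0,I_1)$ given $X_1^t=y$ is the matrix $m*\gamma_t(y)$ with rescaled rows and columns. ∎

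### B.2 Heat flow of a product

Let $F(y)=\sum_uc(u)\gamma_a(y-u)$, let $G$ be bounded and continuous, and put $\theta=a/(a+t)$. Both $c$ and $G$ may be matrix-valued. By (2),
$$(FG)*\gamma_t\,(y)=\sum_uc(u)\,\gamma_{a+t}(y-u)\;(G*\gamma_{\theta t})\big(\theta y+(1-\theta)u\big).\tag{7}$$

*Proof of Proposition 1.* For (a), take $m_{jk}=Q_{jk}\delta_{j+2k}$. By (2),
$$\det(m*\gamma_t)(y)=\gamma_{t/2}(y-\tfrac32)\,\big[Q_{00}Q_{11}\gamma_{2t}(3)-Q_{01}Q_{10}\gamma_{2t}(1)\big],$$
which vanishes exactly when $\varrho=e^{2/t}$. At that $t$, the ratios $\alpha_1/\alpha_0$ and $\beta_1/\beta_0$ are proportional to $e^{y/t}$ and $e^{2y/t}$, so Lemma 2 applies. Zero is a level because $X_1$ determines $(I_0,I_1)$.

For (b), take the densities $m_{jk}(x)=\gamma_1(x-jN)p_k(x)$, with $p_1=p$ and $p_0=1-p$. This matrix has rank one and is nondegenerate. By (7), $\det(m*\gamma_t)\equiv0$ if and only if $Nt/(1+t)$ is a period of $p*\gamma_{\theta t}$. The periods of this function are the integers. ∎

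A *lattice mixture* of variance $a$ and span $h$ is a bounded function
$$F(y)=\sum_{u\in\phi+h\mathbb Z}c(u)\,\gamma_a(y-u),$$
where $a$ and $h$ are positive rationals, $\phi$ is real, and the $c(u)$ are matrices with nonnegative entries. By (2), the product of lattice mixtures of variances $a$ and $b$ is a lattice mixture of variance $ab/(a+b)$.

If $(1-\theta)h$ is a period of $G$, then (7) factorizes:
$$(FG)*\gamma_t\,(y)=(F*\gamma_t)(y)\;(G*\gamma_{\theta t})\big(\theta y+(1-\theta)\phi\big).\tag{8}$$
The same holds for $GF$, with the factors reversed.

Write $\widehat F(z)=\int e^{zy}F(y)\,dy$. If $F$ has Gaussian decay and $h$ is a period of $G$, completing the square gives
$$\widehat{FG}(z)=\widehat F(z)\,(G*\gamma_a)(az+\phi),\qquad z\in\mathbb C.\tag{9}$$

### B.3 A periodic factor with one level

Fix a period $L$, put $\omega=2\pi/L$, and let
$$\Theta_x(y)=L\sum_{n\in\mathbb Z}\gamma_x(y-nL)=\sum_{n\in\mathbb Z}e^{-x\omega^2n^2/2}e^{\mathrm in\omega y}.$$
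By Jacobi's triple product, $\Theta_x$ is strictly decreasing on $[0,L/2]$, and its complex zeros have real part in $L/2+L\mathbb Z$.

For $w>0$, let $\vartheta(y)=(\Theta_{2w}(y),\,\Theta_{2w}(y-L/2))^\top$. By (2), $\vartheta\vartheta^\top=\mu*\gamma_w$, where $\mu$ is a symmetric matrix of nonzero, positive, $L$-periodic measures on $(L/4)\mathbb Z$. Set $\Gamma_x=\mu*\gamma_x$ for $x>0$. Its entries are
$$\Gamma_x(y)_{jk}=\sum_{n,n'}(-1)^{jn+kn'}\,e^{-\omega^2[w(n-n')^2+x(n+n')^2]/2}\,e^{\mathrm i(n+n')\omega y}.\tag{10}$$

**Lemma 3.** *(a) $\det\Gamma_x\equiv0$ if and only if $x=w$.*

*(b) For fixed $w$ and $x$, $\Gamma_x$ tends uniformly to the all-ones matrix $J$ as $L\to0$.*

*(c) $\Gamma_x(z)$ is a nonzero matrix for every $z\in\mathbb C$.*

*(d) If $w=\kappa L^2$, then $\Gamma_w(y)$ depends only on $\kappa$ and $y/L$. Its mean over a period, normalized to have unit diagonal, tends to the identity as $\kappa\to0$.*

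*Proof.* (a) The determinant vanishes at $x=w$. Suppose that it vanishes identically at two values $x<x'$. Then $\Gamma_x=qq^\top$ for some positive vector function $q$. Equality holds in the Cauchy–Schwarz inequality for $(qq^\top)*\gamma_{x'-x}$, so $q_1/q_0$ is constant. The two diagonal entries are then proportional for every $x$, which is false at $x=w$.

(b) In (10), the terms other than $n=n'=0$ have total modulus tending to $0$.

(c) By (10), $(\Gamma_x)_{00}\pm(\Gamma_x)_{11}$ are positive multiples of $\Theta_x\pm\Theta_x(\cdot-L/2)$. The two theta functions have no common zero.

(d) The first claim follows from (10). The normalized off-diagonal mean is $\Theta_{4w}(L/2)/\Theta_{4w}(0)$, which tends to $0$ with $\kappa$. ∎

### B.4 Proof of Theorem 3(i)

*Step 1: change of time.* For $a>0$, let $v(t)=at/(a+t)$. This maps $[0,\infty)$ bijectively onto $[0,a)$, and $v(t)/v(t')$ is the cross-ratio of $t,t',0,-a$.

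By hypothesis, $T$ lies in a real Möbius image of $\mathbb Q\cup\{\infty\}$. This image is dense, so we can choose $-a$ in it. The nonzero elements of $v(T)$ then have rational ratios. Rescaling $X$ multiplies all its levels by the same constant. After rescaling $T$ and $a$ together, we may therefore assume that
$$V:=v(T)=\{v_1,\dots,v_k\}\subset\Pi:=\mathbb Z\cap[0,a).$$

*Step 2: a periodic matrix with the required levels in $\Pi$.* Let $H_0=\operatorname{diag}(\Theta_1,\Theta_1(\cdot-\frac12))$, with period $L=1$. We define $H_j=G_jH_{j-1}$ for $j=1,\dots,k$.

Suppose that $H_{j-1}$ is a $1$-periodic lattice mixture of variance $1/j$ and span $h$. Let $G_j$ be the matrix $\Gamma_1$ with parameters
$$w=1+\frac{v_j}{1+jv_j},\qquad L=\frac1{N_j}.$$
Here $N_j$ is an integer, which can be taken arbitrarily large, such that $N_jh\,jv/(1+jv)\in\mathbb Z$ for all $v\in\Pi$. Then $H_j$ is a $1$-periodic lattice mixture of variance $1/(j+1)$.

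For $v\in\Pi$, formula (8) applies with $\theta=1/(1+jv)$. It expresses $H_j*\gamma_v$ as the product of $\Gamma_{1+v/(1+jv)}$, evaluated at an affine function of $y$, and $H_{j-1}*\gamma_v$. Put $G=H_k$. By Lemma 3(a) and analyticity,
$$\text{for }v\in\Pi,\qquad\det(G*\gamma_v)\equiv0\iff v\in V.\tag{11}$$

By Lemma 3(b), $G$ tends uniformly to $2^{k-1}JH_0$ as all the $N_j$ grow. For $v\in[0,a]$, write
$$B=G*\gamma_v,\qquad q=B_{10}/B_{00},\qquad b=B_{01}/B_{00}.$$
Uniformly in $v$ and $y$, we have $q\to1$ and $b\to\Theta_{1+v}(\cdot-\frac12)/\Theta_{1+v}$. The latter function is less than $1$ at $0$ and at least $1$ on $[\frac14,\frac34]$. So we can arrange that, for all $v\in[0,a]$,
$$0.9<q<1.1,\qquad b(0)<\min_{[1/4,\,3/4]}b.\tag{12}$$

*Step 3: exclusion of all other levels.* Let $D=\operatorname{diag}(1,2)$, and let $m$ have density
$$\big[\gamma_a(y)\,\mathrm{Id}+\gamma_a(y-a)\,D\big]\,G(y).$$
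Its entries are positive and analytic, with Gaussian decay. It has rank one because $0\in V$. Its column ratio is $b$, which is not constant. Its row ratio is below $1.1$ near $-\infty$ and above $1.7$ near $+\infty$. So $m$ is nondegenerate, and it defines a sub-Gaussian Markov chain with a positive analytic transition density.

Fix $t>0$, and let $v=v(t)$ and $\theta=a/(a+t)$. Since $\theta t=(1-\theta)a=v$, formula (7) gives
$$m*\gamma_t(y)=\gamma_{a+t}(y)\,B(\theta y)+\gamma_{a+t}(y-a)\,D\,B(\theta y+v).$$
If $v$ is an integer, this is an invertible matrix times $B(\theta y)$. By (11) and Lemma 2, $t$ is then a level exactly when $t\in T$.

Now let $v\notin\mathbb Z$, and suppose that $t$ is a level. The determinant, divided by $\gamma_{a+t}(y)^2$, is a quadratic polynomial in $e^{\theta y}$ whose coefficients are periodic in $y$. All three coefficients must vanish. The constant coefficient gives $\det B\equiv0$, so $B=B_{00}(1,q)^\top(1,b)$. By (4), the linear coefficient gives
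$$\big(2q(x+v)-q(x)\big)\,\big(b(x+v)-b(x)\big)=0\qquad\text{for all }x.$$
The first factor is positive, so $b$ has periods $v$ and $1$. Some multiple of $v$ lies in $[\frac14,\frac34]$ modulo $1$, which contradicts (12). Hence $\mathcal T(X)=T$. ∎

### B.5 Proof of Theorem 3(ii)

The chain constructed here also satisfies H1, which is needed in Appendix C.

*Step 1: induction.* We construct rationals $\tau_1<\tau_2<\cdots<t_2<t_1=1$ and matrices $m_k$ of finite positive measures, each supported on a translate of a rational lattice. With $f_k(t)=m_k*\gamma_{t-\tau_k}$, they will have three properties.

1. $\det f_k(t_j)\equiv0$ for $j\le k$.
2. $f_k(1)=f_1(1)B_2\cdots B_k$, where the $B_j$ are continuous matrix functions with nonnegative entries and $\sup\|B_j-\mathrm{Id}\|\le\epsilon_j$.
3. $\widehat m_k(z)\ne0$ for all $z\in\mathbb C$, and $\det\widehat m_k\not\equiv0$.

The tolerance $\epsilon_{k+1}>0$ can be prescribed after $m_k$ has been chosen. Start with $\tau_1=0$ and the matrix of Proposition 1(a) with $\varrho=e^2$.

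Given $m_k$, let $t_{k+1}=(\tau_k+t_k)/2$. The function $F=f_k(t_{k+1})$ is a lattice mixture of variance $a=t_{k+1}-\tau_k$ and some span $h$. It has Gaussian decay by property 2. Let
$$G=c\,\Gamma_w(\cdot-s),\qquad L=1/N,\qquad w=\kappa L^2,$$
with parameters chosen in the following order.

- By Lemma 3(d), choose a rational $\kappa$ and a constant $c$ such that the mean of $G$ is within $\epsilon_{k+1}/2$ of $\mathrm{Id}$.
- Choose a large integer $N$ such that $Nh$ and all the numbers $Nh(t_j-t_{k+1})/(t_j-\tau_k)$, $j\le k$, are integers.
- Choose the real shift $s$ outside a countable set specified below.

The product $FG$ is a lattice mixture of some variance $a'<a$. Define $m_{k+1}$ and $\tau_{k+1}$ by
$$FG=m_{k+1}*\gamma_{a'},\qquad\tau_{k+1}=t_{k+1}-a'.$$

Property 1 holds at $t_{k+1}$ because $G$ has rank one, and at $t_1,\dots,t_k$ by (8). Formula (8) also gives property 2, where $B_{k+1}$ is a Gaussian average of $G$ whose variance does not depend on $N$. As $N\to\infty$, this average tends to the mean of $G$, uniformly in $y$ and $s$.

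By (9), $\widehat m_{k+1}(z)$ is a nonzero scalar times $\widehat m_k(z)\,\Gamma_{w+a}(az+\phi-s)$. By induction and Lemma 3(a) and (c), neither factor is ever zero, and each is singular at only countably many points. For all but countably many $s$, they are never singular at the same point. This gives property 3.

*Step 2: the limit.* Impose $\sum_k\epsilon_k\le1/8$. Then $f_k(1)$ converges, under a Gaussian envelope, to $f_1(1)B$, where $B$ is continuous and $\|B-\mathrm{Id}\|\le1/4$.

On each disc $|z|\le l$, step $k$ changes the Laplace transform of $f_k(1)$ by at most $C_l\epsilon_{k+1}$. The transform of $f_l(1)$ is bounded away from zero on that disc, and the transform of $f_1(1)$ is invertible at $0$. With small enough tolerances, the limiting transform is therefore nowhere zero and invertible at $0$.

The intervals $[\tau_k,t_k]$ shrink to a point $\tau$. By Lévy's continuity theorem, $m_k$ converges weakly to a matrix $m$ of positive measures, with $m*\gamma_{1-\tau}=f_1(1)B$. In particular $m$ is sub-Gaussian. Property 1 passes to the limit:
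$$\det(m*\gamma_{t_j-\tau})\equiv0\qquad\text{for all }j .$$
The row ratio of $f_1(1)B$ is proportional to $e^y$. Its column ratio is less than $1$ near $-\infty$ and greater than $1$ near $+\infty$. So $m$ is nondegenerate, and every $t_j-\tau$ is a level.

To see that $0$ is a level, write $X_1^t=X_1+W_t$ with $W$ an independent Brownian motion. The law of $(I_0,I_1)$ given $(X_1^s)_{s\ge t}$ equals its law given $X_1^t$. This is a product law for $t=t_j-\tau$. By martingale convergence, the law of $(I_0,I_1)$ given $X_1$ is a product law too.

*Step 3: assumption H1.* Replacing $m$ by $m\Delta$, with $\Delta=\operatorname{diag}(1,c)$ and $c>0$, preserves nondegeneracy and the levels. Let $r$ be the new Perron vector. The direction of $x=\Delta r$ determines $c$, because $\Delta\,m(\mathbb R)x$ is proportional to $x$.

The kernels of the matrices $\widehat m(z)$ cover only countably many directions. So we can choose $c$ such that $\widehat m(z)\Delta r\ne0$ for all $z$. This means that $\mathbb E[e^{zX_2}|I_1=0]$ and $\mathbb E[e^{zX_2}|I_1=1]$ never vanish together. Since $\mathbb P(I_1=1|X_1)$ is not constant, $\mathbb E[e^{zX_2}|X_1]$ is not almost surely zero for any $z$. This implies H1. ∎

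## C Proof of Theorem 4

(i) The first step is the Hadamard argument of [GLL]. Take two pairs in the identified set, distinguish the second by a tilde, and let $\psi=\widetilde\Phi_1/\Phi_1$. The characteristic functions of the two noises do not vanish near $0$. So equality of the observation laws gives
$$\widetilde\Phi_n(z)=\Phi_n(z)\prod_{i=1}^n\psi(z_i),\tag{13}$$
first for small imaginary $z$, and then as an identity of meromorphic functions.

Fix $z_0$. By H1, there is a point $z$ at which $\psi$ is finite and nonzero and such that $\Phi_2(z_0,z)\ne0$ or $\Phi_2(z,z_0)\neq0$. By (13) with $n=2$, $\psi$ has no pole at $z_0$. By symmetry, it has no zero there. Thus $\psi$ is entire and zero-free, and by H2 its order is less than 3.

Hadamard's theorem and the centring give $\psi(z)=\exp((\tilde\sigma^2-\sigma^2)z^2/2)$. By (13), the chain with the larger variance is the other chain plus Gaussian noise. The relation between the noise laws follows by dividing the characteristic function of $Y_1$ by that of $X_1$, whose zeros are isolated. In particular, the variance determines the pair.

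Let $\sigma_*^2$ be the infimum of the variances. By Lévy's theorem, there is a stationary process $X$ such that the chain of variance $\sigma^2$ is $X^{\sigma^2-\sigma_*^2}$. This process is not i.i.d. The variances are bounded above, because $P$ cannot have Gaussian convolution factors of arbitrarily large variance. Theorem 1 now gives the summability, and hence the decreasing enumeration.

(ii) If the chain $K$ is reversible, then so is $X$, and Theorem 2(i) applies. If it is bounded on one side, it contains no Gaussian noise. It is then equal to $X$, and Theorem 2(ii) applies.

(iii) Adding Gaussian noise preserves H1 and sub-Gaussianity. At a positive level, the chains of Appendix B have positive smooth transition densities, and hence unique stationary laws.

For cardinality $N$, take the chain of Proposition 1(b), with $p$ smooth but not analytic, and $P=\mathcal N(0,N)$. It satisfies H1, because
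$$\mathbb E[e^{zX_2}|X_1]=e^{z^2/2}\big(1-p(X_1)+p(X_1)e^{Nz}\big)$$
is never almost surely zero. It contains no Gaussian noise, since otherwise its transition density would be analytic. Its $N$ levels are all smaller than $N$. So by (i), the identified set consists, after centring, of exactly the $N$ pairs $(X^t,\mathcal N(0,N-t))$ with $t\in\mathcal T(X)$.

For cardinality $\aleph_0$, take the chain $X$ of Section B.5. The pairs $(X^{t_j-\tau},\mathcal N(0,2-t_j))$, $j\ge1$, are distinct, belong to $\mathcal C$, and give the same law to the observations. ∎
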